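# A Short Proof That Preventive and Reactive Cyber Defense Dynamics Is Globally Stable

Claude

*Autonomous unpublished manuscript*

*Abstract*—Preventive and reactive cyber defense dynamics describes how a network evolves under push- and pull-based attacks. Zheng, Lu, and Xu established its global stability using the theory of monotone dynamical systems and an induction over strongly connected components. We give an elementary proof that needs neither. It traps a trajectory between the one that starts fully compromised and an explicit lower barrier. When pull-based attacks occur at rate $\alpha>0$, every coordinate of every trajectory is within $e^{-\alpha t}$ of the unique equilibrium, which removes the exceptional parameters of the original theorem. When $\alpha=0$, every trajectory converges, and those with strictly positive initial values share one limit, which is zero exactly at and below the epidemic threshold. For node-independent parameters, these trajectories converge polynomially at the threshold, and exponentially outside finitely many ratios of the defense and attack rates. Examples show that these restrictions are necessary.

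*Index Terms*—Cybersecurity dynamics, preventive and reactive defense, global stability, comparison principle, convergence speed

## I. Introduction

A defender who wants to measure the security of a whole network must first know whether its state settles down. *Cybersecurity dynamics* [1] studies such questions through models of attack and defense on a graph. In *preventive and reactive defense dynamics* [2], [3], a computer is compromised either by a neighbor (a push-based attack) or by an outside source (a pull-based attack), and is later cleaned.

Early analyses established convergence under spectral conditions [3], [4]. Zheng, Lu, and Xu [5] removed these conditions and characterized the convergence speed. Their argument invokes four theorems on monotone systems. It adds an induction over strongly connected components, an analyticity argument for an eigenvalue, and a second-order expansion at the threshold.

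**Our contributions.** We reprove the stability and speed results of [5], namely its Theorems 7–9, by elementary means. Beyond basic calculus and ordinary differential equations, we use only two textbook facts about matrices.

First, we obtain convergence from one squeeze. The trajectory $y(t)$ that starts fully compromised lies above all others and decreases to an equilibrium $i^*$. A logistic multiple $c(t)i^*$, with $c(t)\to1$, lies below any given trajectory with strictly positive initial value. This argument does not depend on the connectivity of the graph or on the side of the threshold.

Second, for $\alpha>0$ we use the barrier $(1-e^{-\alpha t})y(t)$. In a few lines it gives the error bound $e^{-\alpha t}$ for all graphs, parameters and initial values.

Third, for $\alpha=0$ we read both convergence speeds off one identity. Because $y(t)$ is monotone, its $\ell_1$-distance to $i^*$ decreases at a rate equal to the $\ell_1$-norm of the vector field. It remains only to bound that norm from below.

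Section II defines the model, and Section III gives the background. Section IV states the results, and Section V shows why their restrictions are needed. Section VI discusses related work, and Section VII concludes. Lemmas are proved where they are stated, and theorems are proved in the Appendix.

## II. Modeling Preventive and Reactive Cyber Defense Dynamics

Let $G=(V,E)$ be a directed graph without loops on $V=\{1,\dots,n\}$, and let $N_v=\{u:(u,v)\in E\}$. The adjacency matrix $A=[a_{vu}]$ has $a_{vu}=1$ exactly when $u\in N_v$. The probability $i_v(t)$ that node $v$ is compromised obeys

$$\frac{di_v}{dt}=f_v(i),\qquad f_v(x)=-\beta_vx_v+\theta_v(x)(1-x_v),\tag{1}$$

where

$$\theta_v(x)=1-(1-\alpha_v)\prod_{u\in N_v}(1-\gamma_{uv}x_u).$$

Here $\alpha_v\in[0,1]$ measures pull-based attacks, $\gamma_{uv}\in(0,1]$ push-based attacks, and $\beta_v\in(0,1]$ the reactive defense. The system is *homogeneous* if these equal constants $\alpha,\gamma,\beta$.

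On $[0,1]^n$, the function $\theta_v$ is nondecreasing in each variable and takes values in $[\alpha_v,1]$. We have $f_v\ge0$ on the face $x_v=0$ and $f_v<0$ on the face $x_v=1$. Thus the cube is forward invariant, and a *trajectory* means a solution $i:[0,\infty)\to[0,1]^n$.

**Summary of notations.** Vector inequalities are coordinatewise, and $x\gg z$ means strict inequality in every coordinate. The norm $\|\cdot\|$ is the $\ell_1$-norm. The all-zero and all-one vectors are $\mathbf 0$ and $\mathbf 1$. We write $\lambda$ for the spectral radius of $A$, and $\Sigma$ for the finite set of all eigenvalues of principal submatrices of $A$.

## III. Preliminaries

### A. Matrix Theory

*Fact 1 ([6, Section 8.3]):* A nonnegative square matrix $B$ with spectral radius $\rho$ has a nonzero vector $w\ge\mathbf 0$ with $Bw=\rho w$. If $Bz\ge\mu z$ for some nonzero $z\ge\mathbf 0$, then $\rho\ge\mu$.

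*Fact 2 ([6, Section 6.1]):* A square matrix $B$ with $|b_{vv}|>\sum_{u\ne v}|b_{vu}|$ for all $v$ is nonsingular.

### B. Previous Results

The following are the assertions of [5]. We do not use them.

- Theorem 7: For the homogeneous system with $\alpha>0$, a unique equilibrium outside $\{\mathbf 0,\mathbf 1\}$ attracts all trajectories, exponentially for almost all $(\alpha,\beta,\gamma)$.
- Theorem 8: For $\alpha=0$, trajectories tend to $\mathbf 0$ exponentially if $\lambda<\beta/\gamma$ and polynomially if $\lambda=\beta/\gamma$. If $\lambda>\beta/\gamma$, they tend to a unique equilibrium outside $\{\mathbf 0,\mathbf 1\}$, exponentially for almost all $(\beta,\gamma)$.
- Theorem 9: Convergence to a unique equilibrium persists for heterogeneous parameters.

Without pull-based attacks, a nonzero equilibrium cannot attract literally every trajectory, since $\mathbf 0$ is an equilibrium too. Indeed, the proof in [5] takes initial values in $(0,1]^n$. We prove convergence to one equilibrium for these initial values on every graph, and we also determine the limit from every other initial value.

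## IV. New Results

### A. Preparation

The lemmas hold for the heterogeneous system. Call a $C^1$ curve $x:[0,\infty)\to[0,1]^n$ a *subsolution* if $\dot x\le f(x)$. Lemma 1 is the classical comparison principle of Müller and Kamke (see [7]).

*Lemma 1:* If $x$ is a subsolution, $i$ is a trajectory and $x(0)\le i(0)$, then $x(t)\le i(t)$ for all $t\ge0$.

*Proof:* Let $z_v=\max(x_v-i_v,0)$. If $z_v>0$, then $x\le i+z\le\mathbf 1$ and $x_v=i_v+z_v$, so $f_v(x)\le f_v(i+z)$. With $L$ a Euclidean Lipschitz constant of $f$ on the cube,

$$\tfrac12\tfrac{d}{dt}(z\cdot z)=z\cdot\big(\dot x-f(i)\big)\le z\cdot\big(f(i+z)-f(i)\big)\le L\,z\cdot z.$$

Since $z(0)=\mathbf 0$, Gronwall's inequality gives $z\equiv\mathbf 0$. ∎

*Lemma 2:* For $x\in[0,1]^n$ and $c\in[0,1]$,

$$f_v(cx)-cf_v(x)\ge(1-c)\big[\alpha_v(1-cx_v)+c\,x_v\theta_v(x)\big].\tag{2}$$

*Proof:* The product $\prod_u(1-c\gamma_{uv}x_u)$ is convex in $c$, because each term of its second derivative is a product of two nonpositive slopes and nonnegative factors. Hence $\theta_v(cx)\ge c\theta_v(x)+(1-c)\alpha_v$. Insert this into

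$$f_v(cx)-cf_v(x)=\theta_v(cx)(1-cx_v)-c\theta_v(x)(1-x_v).\qquad∎$$

From now on, $y(t)$ is the trajectory with $y(0)=\mathbf 1$.

*Lemma 3:*

(a) The trajectory $y(t)$ lies above every trajectory and decreases to the largest equilibrium $i^*$. The distance $D(t)=\|y(t)-i^*\|$ satisfies

$$\dot D=-\|f(y)\|.\tag{3}$$

(b) There is $\kappa>0$ with the following property. If $i(0)\ge c_0i^*$ for some $c_0\in(0,1]$, as is the case whenever $i(0)\gg\mathbf 0$, then

$$\|i(t)-i^*\|\le D(t)+(n/c_0)e^{-\kappa t}\longrightarrow0.\tag{4}$$

*Proof:* (a) Lemma 1 gives $i(t)\le y(t)$ for every trajectory $i$. Taking $i(t)=y(t+s)$ shows that $y$ is nonincreasing, so it has a limit $i^*$. Then $\dot y\to f(i^*)$, which forces $f(i^*)=\mathbf 0$. Equilibria are trajectories, so they lie below $i^*$. Finally, (3) follows from $y\ge i^*$ and $f(y)\le\mathbf 0$.

(b) If $i_v^*>0$, then $\theta_v(i^*)\ge\beta_vi_v^*>0$. Choose $\kappa>0$ with $\kappa\le\theta_v(i^*)$ for all such $v$. By (2),

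$$f(ci^*)\ge\kappa c(1-c)\,i^*\qquad(0\le c\le1).\tag{5}$$

Let $c(t)$ solve $\dot c=\kappa c(1-c)$ with $c(0)=c_0$. Then $c(t)i^*$ is a subsolution, so

$$c(t)\,i^*\le i(t)\le y(t).$$

Since $1-c(t)\le e^{-\kappa t}/c_0$, this proves (4). ∎

The convergence in (4) is uniform on $\{x\ge i^*/2\}$, a neighborhood of $i^*$ in the cube. By continuous dependence on initial values, $i^*$ is therefore also Lyapunov stable.

The last lemma reduces arbitrary initial values to positive ones. For $R\subseteq V$, let $i^R$ be the largest equilibrium of the system on the induced subgraph $G[R]$, extended by zeros. Thus $i^V=i^*$ and $i^\emptyset=\mathbf 0$.

*Lemma 4:* Given a trajectory $i$, let $R$ be the set of nodes reachable, by a path of length at least zero, from $S=\{v:i_v(0)>0\text{ or }\alpha_v>0\}$. The coordinates outside $R$ vanish identically. From some time on, those in $R$ form a strictly positive trajectory on $G[R]$. Hence $i(t)\to i^R$.

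*Proof:* The nodes outside $R$ obey a closed system that starts at its equilibrium $\mathbf 0$. They stay there and drop out of the other equations. Conversely, if $i_v\equiv0$, then $\theta_v(i(t))\equiv0$, so $v\notin S$ and $i_u\equiv0$ for all $u\in N_v$. Thus every coordinate in $R$ is positive at some time. It then stays positive, since $di_v/dt\ge-\beta_vi_v$. Apply Lemma 3(b) to $G[R]$. ∎

### B. Global Stability and Convergence Speed

*1) The Case $\alpha>0$:*

*Theorem 1:* The homogeneous system with $\alpha>0$ has a unique equilibrium $i^*$, and $\mathbf 0\ll i^*\ll\mathbf 1$. Every trajectory satisfies

$$|i_v(t)-i_v^*|\le e^{-\alpha t}\qquad(v\in V,\ t\ge0).$$

**Remark.** No parameters are excluded, and the bound does not depend on $G$, $\beta$ or $\gamma$.

*2) The Case $\alpha=0$:*

*Theorem 2:* Consider the homogeneous system with $\alpha=0$.

1) If $\lambda\le\beta/\gamma$, every trajectory converges to $\mathbf 0$. The convergence is exponential if $\lambda<\beta/\gamma$. If $\lambda=\beta/\gamma$, it is polynomial: $\|i(t)\|=O(t^{-1/(2^n-1)})$ for every trajectory, and $\|i(t)\|=\Omega(1/t)$ whenever $i(0)\gg\mathbf 0$.

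2) If $\lambda>\beta/\gamma$, then $i^*\notin\{\mathbf 0,\mathbf 1\}$, and every trajectory with $i(0)\gg\mathbf 0$ converges to $i^*$. If $G$ is strongly connected, $i(0)\ne\mathbf 0$ suffices. In general the limit is $i^R$, with $R$ as in Lemma 4. If $\beta/\gamma\notin\Sigma$, every trajectory converges exponentially to its limit.

**Remark.** The excluded pairs $(\beta,\gamma)$ lie on finitely many lines, so they have measure zero, as asserted in [5].

*3) Extension to the Case of Node Heterogeneity:*

*Theorem 3:* For arbitrary $\alpha_v,\beta_v,\gamma_{uv}$, every trajectory converges to $i^R$, with $R$ as in Lemma 4. In particular, all trajectories with $i(0)\gg\mathbf 0$ converge to $i^*$. If $\min_v\alpha_v>0$, the conclusions of Theorem 1 hold with $\alpha=\min_v\alpha_v$.

## V. Example-Based Validation

The following examples test the sharpness of the statements. The proofs do not depend on them.

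**The bound in Theorem 1.** An isolated node started at $0$ has error $\frac{\alpha}{\alpha+\beta}e^{-(\alpha+\beta)t}$. Letting $\beta\to0$ shows that $e^{-\alpha t}$ is the best bound depending only on $\alpha$ and $t$.

**Initial values.** Let $\alpha=0$ and $\gamma>\beta$, and let $G$ consist of two disjoint undirected edges. Each edge can rest at $0$ or at $1-\beta/\gamma$. There are thus three nonzero equilibria, and excluding $i(0)=\mathbf 0$ alone does not give a unique limit.

**Exceptional ratios.** Let $\alpha=0$ and $\beta=\gamma$, and let $G$ be the disjoint union of an undirected triangle and an undirected edge. Then $\lambda=2>\beta/\gamma$, but $y_v(t)=1/(1+\beta t)$ on the edge. So exponential convergence can fail above the threshold.

**The polynomial exponent.** Let $\alpha=0$ and $\beta=\gamma$, and arrange $n=2k$ nodes in $k$ layers of two. Each node attacks its partner in the same layer and its counterpart in the next layer. Then $\lambda=1=\beta/\gamma$. By symmetry, $y$ has a common value $b_j$ on layer $j$, with $b_1=1/(1+\beta t)$ and

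$$\dot b_j=-\beta b_j^2+\beta b_{j-1}(1-\beta b_j)(1-b_j)\qquad(j\ge2).$$

Since $\dot b_j\le0$ and $b_j\to0$, we have $b_j^2\ge b_{j-1}/2$ for large $t$. Hence $b_k=\Omega(t^{-1/2^{k-1}})$. An exponent valid for all directed graphs must therefore be exponentially small in $n$. In particular, the order $1/t$ suggested by the expansion in [5] does not hold in general.

## VI. Related Work

The theorem reproved here is due to Zheng, Lu, and Xu [5], who also identified cooperativity and subhomogeneity as the relevant properties. Inequality (2) is a quantitative form of the latter. Lin, Lu, and Xu [8] extended the theorem to a unified class of models. Han, Lu, and Xu [9] treated ergodic time-dependent parameters using skew-product semiflows. We do not address these wider classes, nor the equilibrium bounds of [5, Theorem 10].

Much is known for the epidemic model in which $\theta_v$ is a sum rather than a product. Lajmanovich and Yorke [10] settled the strongly connected case; see [11] for a review. Khanafer, Başar, and Gharesifard [12] treated weakly connected graphs component by component. They also applied the Jacobian to the equilibrium vector to prove local stability, as we do in Step 3 of the Appendix. Delmas, Dronnier, and Zitt [13] obtained the largest equilibrium from the fully infected state, as in Lemma 3(a). Delmas, Lefki, and Zitt [14] identified the limit through reachability, as in Lemma 4, using a decomposition into irreducible atoms. Persoons and Van Mieghem [15] present a proof, adapted from an anonymous manuscript, of a sharp $1/(1+t)$ bound on the mean infection level at and below the threshold on undirected graphs. For the product form in discrete time, see Ahn and Hassibi [16].

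In a broader context, comparison with scalar multiples of an equilibrium is a classical device for concave monotone problems [17], [18]. Deducing a speed from a lower bound on the vector field goes back to Łojasiewicz [19]. We prove the bound we need directly. Exponents that halve along a chain are familiar from decomposable critical branching processes [20]. What we add is the short route through these ideas: the two explicit barriers from (2), and the use of (3) with a node-by-node elimination, which together avoid any decomposition into strongly connected components.

## VII. Conclusion

A comparison principle and one scaling inequality give convergence of the dynamics on every directed graph, with a common limit for all strictly positive initial values. They also give the error bound $e^{-\alpha t}$ when $\alpha>0$. For the homogeneous system with $\alpha=0$, identity (3) yields the upper bounds on the error. We have not tried to optimize the exponent $1/(2^n-1)$.

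## Appendix

*Proof of Theorems 1 and 3:* The first two claims of Theorem 3 follow from Lemma 4. Suppose now that $\alpha=\min_v\alpha_v>0$, and put $c(t)=1-e^{-\alpha t}$. Since $\theta_v\ge\alpha_v$, the bracket in (2) is at least $\alpha$. Therefore

$$\tfrac{d}{dt}(cy)=\alpha(1-c)\,y+cf(y)\le\alpha(1-c)\mathbf 1+cf(y)\le f(cy).$$

So $cy$ is a subsolution starting at $\mathbf 0$, and every trajectory satisfies

$$(1-e^{-\alpha t})\,y(t)\le i(t)\le y(t).$$

Any two trajectories thus differ by at most $e^{-\alpha t}$ in each coordinate. Taking one of them to be $i^*$ gives the error bound and uniqueness. Finally, $\mathbf 0\ll i^*\ll\mathbf 1$ because $f_v\ne0$ on the faces $x_v=0$ and $x_v=1$. ∎

*Proof of Theorem 2:* Lemma 4 gives the limit $i^R$. Here $R=V$ if $i(0)\gg\mathbf 0$, or if $G$ is strongly connected and $i(0)\ne\mathbf 0$. Also $i^*\ne\mathbf 1$, since $f(\mathbf 1)\ne\mathbf 0$. It remains to establish the threshold and the speeds.

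*Step 1: the upper bound when $\lambda\le\beta/\gamma$.* Fix $x\in[0,1]^n$. Every nonempty $U\subseteq V$ contains a node $v$ with

$$\gamma\sum_{u\in U}a_{vu}x_u\le\beta x_v.$$

Otherwise the vector $z$ that equals $x$ on $U$ and vanishes elsewhere would be nonzero and satisfy $Az\ge\mu z$ for some $\mu>\beta/\gamma$, contrary to Fact 1.

For this $v$ we have $\theta_v(x)\le\gamma(Ax)_v\le\beta x_v+\sum_{u\notin U}x_u$. Hence $f_v(x)\le-\beta x_v^2+\sum_{u\notin U}x_u$, and so

$$\beta x_v^2\le s(U):=\|f(x)\|+\sum_{u\notin U}x_u.$$

Since $s(U)\le2n$, it follows that

$$s(U\setminus\{v\})=s(U)+x_v\le K\sqrt{s(U)},\qquad K=\sqrt{2n}+\beta^{-1/2}.$$

Start from $U=V$ and remove all $n$ nodes in this way. With $m=2^n$, we obtain

$$\|x\|\le s(\emptyset)\le K^2\|f(x)\|^{1/m}.\tag{6}$$

Taking $x=i^*$ gives $i^*=\mathbf 0$. Taking $x=y(t)$ in (6) and using (3) gives $\dot D\le-K^{-2m}D^m$. Thus $\|i(t)\|\le D(t)=O(t^{-1/(m-1)})$ for every trajectory.

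*Step 2: the lower bounds when $\lambda\ge\beta/\gamma$.* By Fact 1, choose $w\ge\mathbf 0$ with $Aw=\lambda w$ and $\max_vw_v=1$. Then $f(cw)=(\gamma\lambda-\beta)cw+O(c^2)$, and $f_v(cw)\ge0$ wherever $w_v=0$. So for some $M>0$,

$$f(cw)\ge(\gamma\lambda-\beta-Mc)\,cw\qquad(0\le c\le1).$$

If $\gamma\lambda>\beta$, the constant $cw$ is a subsolution for small $c>0$. Hence $y(t)\ge cw$ and $i^*\ne\mathbf 0$.

If $\gamma\lambda=\beta$, then $w/(b+Mt)$ is a subsolution for every $b\ge1$. When $i(0)\gg\mathbf 0$, it starts below $i(0)$ for large $b$. Hence $\|i(t)\|\ge1/(b+Mt)$.

*Step 3: exponential convergence when $\beta/\gamma\notin\Sigma$.* This case includes $\lambda<\beta/\gamma$, because principal submatrices of $A$ have spectral radius at most $\lambda$ (extend the eigenvector of Fact 1 by zeros).

Let $J$ be the Jacobian of $f$ at $i^*$. Its off-diagonal entries are nonnegative. Put $P=\{v:i_v^*>0\}$ and $Z=V\setminus P$, either of which may be empty.

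- For $v\in Z$, the equation $f_v(i^*)=0$ gives $\theta_v(i^*)=0$, so $N_v\subseteq Z$. Hence $J_{ZP}=0$ and $J_{ZZ}=\gamma A_{ZZ}-\beta I$. The latter is nonsingular because $\beta/\gamma\notin\Sigma$.
- Dividing (5) by $1-c$ and letting $c\uparrow1$ gives $Ji^*\le-\kappa i^*$. Hence the matrix $[J_{vu}i_u^*]_{v,u\in P}$ has negative row sums and nonnegative off-diagonal entries. By Fact 2, $J_{PP}$ is nonsingular.

Thus $J$ is nonsingular, and $\|f(x)\|\ge\eta\|x-i^*\|$ near $i^*$ for some $\eta>0$. By (3), $\dot D\le-\eta D$ for large $t$. By (4), every trajectory with $i(0)\gg\mathbf 0$ converges exponentially.

For any other trajectory, Lemma 4 lets us apply this conclusion to $G[R]$. The hypothesis is inherited, since the principal submatrices of its adjacency matrix are principal submatrices of $A$. ∎

**Remark.** If $G$ is strongly connected and $\lambda=\beta/\gamma$, Step 1 needs no iteration. The Perron–Frobenius theorem [6, Section 8.4] gives $w\gg\mathbf 0$, and a node $v$ maximizing $x_v/w_v$ satisfies $\gamma(Ax)_v\le\beta x_v$. Hence $\beta x_v^2\le\|f(x)\|$, while $x_v\ge w_v\|x\|/\|w\|$. So (6) holds with $m=2$ and another constant. With Step 2 and Lemma 4, every nonzero trajectory then decays at the exact order $1/t$.
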